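# Limits of Learning for Optimal Frequency Control: The Best Monotone Integral Policy under Weak Distributed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging-based integral (DAI) control restores the frequency of a power network and steers it to economic dispatch. Jiang, Cui, Zhang, and Cortés replaced its linear gains by monotone policies trained by reinforcement learning. We determine how much any such training can achieve as the averaging gain $\epsilon$ tends to zero. The cost is the expected infinite-horizon integral of squared frequency deviation and dispatch inefficiency. Load steps are bounded, their total has a density that is positive on an interval, and they are small if the line flows are sinusoidal. Among all monotone policies that converge within fixed angle and injection limits, the least cost is $(J^\star+o(1))/\sqrt\epsilon$. We give $J^\star$ and the unique limiting policy in closed form. The lower bound restricts neither slopes nor the number of neurons. For linearized flows and independent, identically distributed, zero-mean load steps, the limiting saving over the best linear gains does not depend on the network, and it tends to about $3.1\%$ as the number of buses grows. For single-bus contingencies of nearly known size, nonlinear policies win by an unbounded factor.

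**Index Terms:** Frequency control, performance limits, reinforcement learning, transient performance.

## I. Introduction

After a load change, a power system must recover its nominal frequency and share the new load at least cost. DAI control does both by integrating local frequency deviations together with differences of marginal costs between neighbors [2]. Jiang, Cui, Zhang, and Cortés [1] showed that the optimal equilibrium remains stable when each bus passes its integral variable through a Lipschitz, strictly increasing policy. They train these policies as neural networks on random load steps. Two questions follow. What is the best policy, and how much better is it than well-tuned linear gains?

Earlier work on transient performance falls into two groups. The first computes $\mathcal H_2$ norms of DAI with linear gains and linearized flows [3]–[5], and so does not constrain nonlinear policies. The second proves stability for monotone neural policies and assesses their performance by simulation [1], [6]–[8]. Outside power systems, a separation between neural and linear controllers has been proved for an input-constrained benchmark [9]. We know of no result that determines the optimum over the policy class of [1].

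The closest work is that of Zhang and Modiano [10], who study integral control without communication. They observe that a load step shifts the phase angles unevenly, so that the integrators disagree and the dispatch is wrong. They bound the excess cost from above by a multiple of the gain, and they note that small gains slow the recovery. This mechanism also underlies our results. However, a lower bound must cover policies with steep steps, long plateaus, and different shapes at different buses. For such policies, the time-scale separation used to analyze low-gain DAI [11] is not available.

Our contributions concern the limit of weak averaging:

- We prove a lower bound for all admissible monotone policies, and we attain its leading constant with piecewise linear ones. The optimal shape does not depend on inertia, damping, or the communication graph.
- We find the corresponding constant for linear gains, which gives the exact value of learning.
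- We evaluate this value for linearized flows. It is about $3.1\%$ for many independent, identically distributed, zero-mean loads, and it can be arbitrarily large for other distributions.

Our objective differs from the one trained in [1], which has a finite horizon and does not charge for a late restoration. We do not solve that finite-horizon problem.

Section II states the problem, and Section III solves it. Section IV compares the solution with linear control. Section V gives examples, and Section VI concludes.

## II. Modelling Approach and Problem Statement

### A. Power System Model

Consider a connected lossless network with $n\ge2$ buses and line set $\mathcal E$. With frequency deviations measured in rad/s, the model of [1] is

$$\dot\theta=\omega,\qquad M\dot\omega=-A\omega-\nabla U(\theta)+p-d+u.\tag{1}$$

Here $M=\mathrm{diag}(m_i)$ with $m_i\geq0$, where $m_i=0$ marks a load bus, and $A=\mathrm{diag}(\alpha_i)$ with $\alpha_i>0$. The vector $d$ is a load step at time zero, and $u$ is the control. We treat two flow models with line weights $B_{ij}>0$:

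- *Sinusoidal flows:* $U=-\sum_{\mathcal E}B_{ij}\cos(\theta_i-\theta_j)$, with angle region $\Theta=\{\theta:|\theta_i-\theta_j|<\pi/2\text{ on all lines}\}$.
- *Linearized flows:* $U=\frac12\theta^TL_B\theta$, where $L_B$ is the weighted Laplacian, with $\Theta=\mathbb R^n$.

Before the step, the system rests at $\theta^0\in\Theta$ with $\nabla U(\theta^0)=p$.

### B. Generalized DAI Control

**Assumption 1 (Policies).** Each $u_i=u_i(s_i)$ is Lipschitz and strictly increasing, with $u_i(0)=0$.

**Assumption 2 (Scaled costs).** The generation costs satisfy $C_i'(u_i)=h(\zeta_iu_i)$, where $\zeta_i>0$, $h\in C^1$, and $h'(v)>0$ for $v\ne0$.

These are the assumptions of [1], with some added smoothness on $h$. They include the *power costs* $h(v)=v^{r-1}$ with $r$ even.

Put $z_i=1/\zeta_i$, and rescale the argument of $h$ so that $\sum z_i=1$. Write $w_i=\zeta_iu_i$ and $Z=\mathrm{diag}(\zeta_i)$. Let $L$ be the Laplacian of a connected undirected communication graph with weights $Q_{ij}$. The controller of [1], with averaging gain $\epsilon$, is

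$$\dot s=-\omega-\epsilon ZL\,h(w),\qquad s(0)=0,\tag{2}$$

where $h$ acts entrywise. We describe a policy by the inverses $\sigma_i$ of the maps $s_i\mapsto w_i(s_i)$.

We use the notation

$$\langle a,a'\rangle=\sum z_ia_ia_i',\quad \|a\|^2=\langle a,a\rangle,\quad \bar a=z^Ta,\quad \Pi a=a-\bar a\mathbf 1,\quad |a|_L^2=a^TLa.$$

On $H=\{a:\bar a=0\}$, the seminorm $|\cdot|_L$ is a norm. Generic positive constants $c,C$ never depend on $\epsilon$ or on the realization of $d$.

**Assumption 3 (Load steps).** The step $d$ is random, with $\sum|d_i|\le d_{\max}$. Its total $V=\sum d_i$ has a density $f$ that is positive almost everywhere on an open interval $I$ and zero elsewhere. The closure of $I$ contains $0$. For sinusoidal flows, $d_{\max}\le d_0$, where $d_0>0$ is fixed in Appendix A independently of $\epsilon$ and of the policy.

The optimal equilibrium is

$$\omega=0,\qquad w=V\mathbf 1,\qquad s^*=\sigma(V),\qquad \nabla U(\theta^*)=p-d+Vz,\quad\theta^*\in\Theta.$$

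We fix the rotation of $\theta^*$ so that the *angle shift* $x=\theta^*-\theta^0$ lies in $H$. This bounded random vector does not depend on the policy.

### C. Performance Assessment

Fix an injection limit $w_{\max}>d_{\max}$, as large as desired. A policy is *admissible* if it satisfies Assumption 1 and, almost surely, the trajectory keeps $\theta\in\Theta$, keeps all $|w_i|\le w_{\max}$, and converges to the optimal equilibrium up to rotation.

For a fixed $\rho>0$, its cost is

$$J_\epsilon=\mathbb E[F+\rho R],\qquad F=\int_0^\infty\omega^TA\omega\,dt,\qquad R=\int_0^\infty\ell(w)\,dt.\tag{3}$$

All results hold for either of the following inefficiency metrics $\ell$.

- *Price disagreement*, for any graph and any costs satisfying Assumption 2:
$$\ell=\ell_0:=w^TLh(w)=\sum_{i<j}Q_{ij}(w_i-w_j)\big(h(w_i)-h(w_j)\big).$$
- *Twice the excess generation cost*, for power costs and the all-to-all weights $Q_{ij}=z_iz_j$:
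$$\ell=2\Big[\sum C_i(u_i)-\min_{\sum u_i'=\sum u_i}\sum C_i(u_i')\Big].$$

The proofs use only that $\ell$ is continuous and satisfies the following properties, verified in Appendix A:

$$c\,\ell_0\le\ell\le C\ell_0,\qquad \ell(w)/\ell_0(w)\to1\ \text{ as }w\to v\mathbf 1,\ v\neq0.\tag{4}$$

**Remark 1 (Frequency Nadir).** Frequency deviations are bounded uniformly over admissible policies. Adding the Nadir to (3) therefore changes none of the limits below.

## III. The Optimal Monotone Policy

### A. Main Result

The answer involves three functions of the load distribution:

$$\mu(v)=\mathbb E[x\mid V=v],\qquad b(v)=\mathbb E\big[\|x-\mu(v)\|^2\mid V=v\big],$$

$$G(v)=\mathbb E(V-v)_+\ \ (v>0),\qquad G(v)=\mathbb E(v-V)_+\ \ (v<0).$$

Thus $b$ measures the part of the angle shift that cannot be predicted from the total load.

**Theorem 1 (Optimal cost and policy).** Under Assumptions 1–3, the infimum over admissible policies satisfies

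$$\lim_{\epsilon\to0}\sqrt\epsilon\,\inf J_\epsilon=J^\star:=\sqrt{2\rho}\int_I\sqrt{G(v)b(v)f(v)}\,dv.\tag{5}$$

The limit is unchanged if only piecewise linear policies with finitely many pieces are allowed. Moreover, every family of admissible policies with $\sqrt\epsilon J_\epsilon\to J^\star$ satisfies, for all $i$ and all $v\in I$,

$$\sqrt\epsilon\,\sigma_i(v)\to S^\star(v):=\int_0^v\sqrt{\frac{\rho\,b(t)f(t)}{2G(t)}}\,dt.\tag{6}$$

In words, the limiting policy has slope $dw_i/ds_i=\sqrt{2\epsilon G/(\rho bf)}$ at output level $v$. It is steep at levels that many trajectories cross, and flat at levels where many trajectories end. We prove the theorem through four lemmas.

### B. Lower Bound

Let $e=w-V\mathbf 1$. The Lyapunov function of [1] is

$$W=\tfrac12\omega^TM\omega+D_U(\theta)+\sum z_iD_i(s_i),\qquad D_i(s_i)=\int_{s_i^*}^{s_i}(w_i(t)-V)\,dt,$$

where $D_U(\theta)=U(\theta)-U(\theta^*)-\nabla U(\theta^*)^T(\theta-\theta^*)$. It shows that flat policies have a large frequency cost.

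**Lemma 1 (Energy balance).** Along (1)–(2),

$$\dot W=-\omega^TA\omega-\epsilon\ell_0(w),\qquad W(0)=D_U(\theta^0)+\int_0^V\bar\sigma.\tag{7}$$

For small $\epsilon$, every admissible policy satisfies

$$J_\epsilon\ge\mathbb E\int_0^V\bar\sigma+(\rho-C\epsilon)\mathbb ER,\qquad |\sigma_i(v)|\le\frac{J_\epsilon}{z_iG(v)}\quad(v\in I\setminus\{0\}).\tag{8}$$

*Proof.* When $W$ is differentiated, the terms $\pm\omega^T\nabla D_U$ and $\pm\langle e,\omega\rangle$ cancel, which gives $\dot W$. Integration by parts gives $D_i(0)=\int_0^V\sigma_i$. Admissibility implies that $\sigma_i$ is defined on $I$ and that $W\to0$. Hence $F=W(0)-\epsilon\int\ell_0\ge W(0)-C\epsilon R$. Finally, Fubini's theorem gives $\mathbb E\int_0^V\bar\sigma=\int G\,d\bar\sigma\ge z_iG(v)|\sigma_i(v)|$. ∎

Steep policies incur a different cost. The variable $y=s-s^*+\theta-\theta^*$ obeys

$$\dot y=-\epsilon ZLh(w),\qquad y(0)=-x-\sigma(V),\qquad \Pi y(\infty)=0.\tag{9}$$

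Only averaging can therefore remove the initial mismatch $\Pi y(0)$. To bound the cost of doing so, define

$$\Psi(\phi)=\sum_i z_i\int_0^{\phi_i}\big(\sigma_i(V+t)-\sigma_i(V)\big)\,dt\ \ge0.$$

**Lemma 2 (Cost of removing the mismatch).** Fix a compact $\mathcal K\subset I\setminus\{0\}$ and numbers $\Lambda,\eta>0$. For all sufficiently small $\epsilon$, every admissible policy with $J_\epsilon\le\Lambda/\sqrt\epsilon$ has the following property. Almost surely on $\{V\in\mathcal K\}$, for all $\phi\in H$ with $|\phi|_L\le\Lambda\sqrt\epsilon$,

$$(1+\eta)\,\epsilon R\ge-\langle\phi,x+\sigma(V)\rangle-\Psi(\phi)-\eta\sqrt\epsilon.\tag{10}$$

*Proof.* See Appendix B. ∎

The threshold on $\epsilon$ does not depend on the policy, which enters (10) only through $\sigma$. Averaging over $V$ now removes its fine structure. Call a compact $\mathcal K\subset I\setminus\{0\}$ *regular* if the restrictions to $\mathcal K$ of $f$ and of $v\mapsto\mathrm{Law}(x\mid V=v)$ are continuous, the latter in the weak topology. By Lusin's theorem, increasing regular sets exhaust any measurable subset of $I$ up to a null set.

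**Lemma 3 (Averaged inequality).** Consider admissible policies along a sequence $\epsilon\to0$, with $\sqrt\epsilon J_\epsilon\to J_0<\infty$. Along a subsequence, all $\sqrt\epsilon\sigma_i$ converge almost everywhere on $I$ to the same nondecreasing function $S$.

Let $\mathcal K$ be regular. Let $\varphi=\varphi(V,x)\in H$ be continuous on $\mathcal K\times H$ and zero for $V\notin\mathcal K$. If $\mathbb E\langle\varphi,\sigma(V)\rangle=0$ for every policy in the sequence, then

$$J_0\ge\mathbb E\int_0^VS-\rho\,\mathbb E\langle\varphi,x\rangle-\frac\rho2\int_{\mathcal K}\mathbb E\big[\|\varphi\|^2\mid V=v\big]f(v)\,dS(v).\tag{11}$$

*Proof.* See Appendix C. ∎

### C. Policies That Attain the Bound

The construction gives all buses a common shape, together with offsets that cancel the predictable part of the angle shift.

**Lemma 4 (Piecewise linear policies).** Let $S:\mathbb R\to\mathbb R$ and $\hat\mu:\mathbb R\to H$ be continuous and piecewise linear, with finitely many pieces. Suppose that both vanish at $0$ and that $S'>0$. Then the policy $\sigma_i=\epsilon^{-1/2}S-\hat\mu_i$ is admissible for small $\epsilon$, and

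$$\limsup_{\epsilon\to0}\sqrt\epsilon J_\epsilon\le\int_IGS'\,dv+\frac\rho2\,\mathbb E\frac{\|x-\hat\mu(V)\|^2}{S'(V)}.\tag{12}$$

*Proof.* See Appendix D. ∎

These policies can be represented exactly by the stacked ReLU networks of [1], [6].

*Proof of Theorem 1.* We begin with the upper bound. Letting $\hat\mu\to\mu$ in $L^2(f\,dv)$ turns the right side of (12) into

$$\int_I\Big(GS'+\frac{\rho bf}{2S'}\Big)dv.$$

The pointwise minimizer over $S'\in[1/j,j]$ is an almost everywhere limit of step functions with the same bounds. The minimized integrand is at most $G+\rho bf/2$, and it decreases to $\sqrt{2\rho Gbf}$ as $j\to\infty$. Dominated convergence gives the upper bound in (5).

For the lower bound, take a sequence as in Lemma 3. Put $g=\sqrt{\rho Gbf/2}$, so that $J^\star=2\int g$. Choose increasing regular sets $\mathcal K_j\subset\{g>0\}$ whose union $\mathcal K_\infty$ has full measure in $\{g>0\}$. For a bounded continuous function $\lambda$, take

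$$\varphi=-\big(1+\lambda(V)\big)\frac{G(V)}{g(V)}\big(x-\mu(V)\big)\quad\text{on }\{V\in\mathcal K_j\}.$$

Since $\mathbb E[\varphi\mid V]=0$, inequality (11) applies. Letting $j\to\infty$ gives

$$J_0\ge\mathbb E\int_0^VS+2\int_I(1+\lambda)g\,dv-\int_{\mathcal K_\infty}(1+\lambda)^2G\,dS.\tag{13}$$

All terms are finite, because (11) with $\varphi=0$ yields

$$J_0\ge\mathbb E\int_0^VS=\int_{I\setminus\{0\}}G\,dS+S(0+)\,\mathbb EV_++|S(0-)|\,\mathbb EV_-.\tag{14}$$

A term is omitted here if $I$ has no points on that side of $0$. Setting $\lambda=0$ in (13) proves $J_0\ge J^\star$.

Finally, suppose that $J_0=J^\star$. The same choice shows that the last two terms of (14) vanish and that $dS$ is carried by $\mathcal K_\infty$. Inequality (13) then reads $2\int\lambda g\,dv\le\int(2\lambda+\lambda^2)G\,dS$. Scaling $\lambda$ to zero with either sign gives $G\,dS=g\,dv$, so $S=S^\star$. This holds for every subsequential limit. Since $S^\star$ is continuous and the $\sigma_i$ are monotone, (6) follows. ∎

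## IV. The Value of Learning

### A. Comparison with Linear Gains

The benchmark is DAI with $u_i=k_is_i$, where each $k_i>0$ is tuned separately.

**Theorem 2 (Best linear policy).** Under Assumptions 1–3, put $b_{\rm lin}=\min_{\gamma\in H}\mathbb E\|x-\gamma V\|^2$. The infimum over admissible linear policies satisfies

$$\lim_{\epsilon\to0}\sqrt\epsilon\,\inf\nolimits_{\rm lin}J_\epsilon=\sqrt{\rho\,b_{\rm lin}\,\mathbb EV^2}.$$

Hence, if $b_{\rm lin}>0$,

$$\Gamma:=\lim_{\epsilon\to0}\frac{\inf J_\epsilon}{\inf_{\rm lin}J_\epsilon}=\int_I\sqrt{\frac{2G}{\mathbb EV^2}\cdot\frac{bf}{b_{\rm lin}}}\;dv.\tag{15}$$

*Proof.* Note that $\int G=\mathbb EV^2/2$. For the upper bound, apply Lemma 4 with $S(v)=\beta v$ and $\hat\mu(v)=\gamma v$, and optimize over $\beta$ and $\gamma$.

For the lower bound, the limit in Lemma 3 has the form $S(v)=\beta v$ with $\beta\ge0$. For a regular $\mathcal K$, let $\gamma_{\mathcal K}$ minimize $\mathbb E[\|x-\gamma V\|^2;V\in\mathcal K]$, and call the minimum $b_{\mathcal K}$. We may assume $b_{\mathcal K}>0$. Take $\varphi=-k(x-\gamma_{\mathcal K}V)$ on $\{V\in\mathcal K\}$. The normal equations give $\mathbb E[\varphi V]=0$, so (11) applies:

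$$J_0\ge\tfrac12\beta\,\mathbb EV^2+\rho\big(k-\tfrac12\beta k^2\big)b_{\mathcal K}.$$

Choose $k>0$ with $\rho k^2b_{\mathcal K}=\mathbb EV^2$, and let $\mathcal K$ exhaust $I$. ∎

If $\mu$ is linear, both factors under the root in (15) are probability densities, and $\Gamma$ is their Hellinger affinity. The final optimization is analogous to the design of an optimal compander in quantization theory [12].

### B. Independent Load Steps

The training in [1] draws the step at every bus from the same centered uniform distribution. The next result covers distributions of this kind.

**Corollary 1 (Network-independent saving).** Under Assumptions 1–3, let the flows be linearized. Let the $d_i$ be independent, with a common bounded zero-mean law that has a density. Then $\Gamma$ depends only on $n$ and on this law. As $n\to\infty$,

$$\Gamma\to2\sqrt2\int_0^\infty\sqrt{f_0(v)\Big(f_0(v)-v\int_v^\infty f_0\Big)}\;dv\approx0.969,\tag{16}$$

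where $f_0$ is the standard normal density.

*Proof.* Write $d=V\mathbf 1/n+d^\perp$, and note that $x=\Pi L_B^+(Vz-d)$. Exchangeability gives

$$\mathbb E[d^\perp\mid V]=0,\qquad \mathbb E[d^\perp d^{\perp T}\mid V]=\tau(V)(I_n-\mathbf 1\mathbf 1^T/n),$$

where $\tau(V)$ is the conditional expectation of the sample variance of the $d_i$. Thus $\mu$ is linear and $b/b_{\rm lin}=\tau/\mathbb E\tau$, which proves the first claim.

Rescaling $V$ to unit variance leaves (15) unchanged. Prokhorov's theorem [13] states that standardized sums of independent, identically distributed variables with a density and finite variance converge to the normal law in total variation. Hence $f\to f_0$ in $L^1$. The law of large numbers in $L^1$ and Jensen's inequality give $\mathbb E|\tau/\mathbb E\tau-1|\to0$, so also $bf/b_{\rm lin}\to f_0$ in $L^1$.

By uniform integrability, the densities $2G$ converge pointwise to their Gaussian counterpart. By Scheffé's lemma, they converge in $L^1$. The Hellinger affinity is continuous in $L^1$, which gives the integral in (16). Its decimal value is obtained by quadrature. ∎

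### C. Leaving the Policy Class

When $J^\star>0$, no training changes the order $\epsilon^{-1/2}$. The delayed start proposed and simulated in [10] does change it.

**Proposition 1 (Delayed start).** Under Assumptions 2 and 3, let the flows be linearized, let $w_{\max}$ be large enough, and let the time of the step be known. Hold $s=0$ until $t_0=C\log(1/\epsilon)$, with $C$ large, and then run (2) with a suitable linear policy. The trajectories meet the admissibility requirements, and $J_\epsilon=O(\log(1/\epsilon))$.

*Proof.* Put $\gamma=\Pi L_B^+(z-A\mathbf 1/\sum\alpha_i)$ and $\sigma_i(v)=(\beta-\gamma_i)v$, with $\beta>\max\gamma_i$. During the hold, (1) converges exponentially to a synchronous motion with $\Pi(\theta-\theta^*)=-\gamma V$. Hence $\Pi y(t_0)=O(\epsilon)$.

Afterwards, $s-s^*$ obeys a damped linear oscillator equation with positive definite stiffness, driven by $\Pi y$ and $\dot y$. On $[t_0,2t_0]$, these inputs are $O(\epsilon t_0)$ as long as $w$ is bounded. Exponential stability therefore keeps $w$ bounded and gives $W(2t_0)=O(\epsilon^2t_0^2)$. The cost up to $2t_0$ is $O(t_0)$. By (7), the later cost is $O(W(2t_0)/\epsilon)$, and LaSalle's principle gives convergence. ∎

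## V. Illustrations

We evaluate (6) and (15) for linearized flows.

*Many independent loads.* At the Gaussian limit, the slope prescribed by (6) is proportional to $\sqrt{G/f_0}$. At one, two, and three standard deviations, it is about $0.59$, $0.40$, and $0.29$ times the slope at the origin. The policy is thus strongly nonlinear, yet it saves only about $3.1\%$.

*Uniform total load.* Let $d=Vz+\xi$, with $V$ uniform on $(-1,1)$. Let $\xi$ be independent of $V$, bounded, nonconstant, of zero mean, and with entries summing to zero. Then $b$ is constant and $G=(1-|v|)^2/4$. The limiting policy has the shape $\mathrm{sign}(s)(1-e^{-k|s|})$, and $\Gamma=\sqrt3/2$.

*Single-bus contingencies.* Let a step of size $V\in(0,1)$ strike one bus, chosen uniformly and independently of $V$. Then $\mu$ is linear and $b(v)\propto v^2$, so

$$\Gamma=\frac{\sqrt2}{\mathbb EV^2}\int_0^1v\sqrt{Gf}\,dv.$$

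For uniform $V$, we have $G=(1-v)^2/2$ and $\Gamma=1/2$. For $f(v)=jv^{j-1}$, the bound $G\le1-v$ gives $\Gamma=O(1/j)$. The advantage of nonlinear policies is therefore unbounded as the size of the contingency becomes known.

## VI. Conclusions

For weak averaging and the cost (3), the search over admissible monotone policies has a closed-form asymptotic solution. The value of learning is set by the joint distribution of the total load and the angle shift. In the linearized examples, it ranges from a few percent to an unbounded factor. We have not proved a rate of convergence in $\epsilon$, nor found the constant for the excess generation cost on sparse communication graphs. The finite-horizon objective of [1] also remains open.

## Appendix

### A. Estimates for the Network and the Metrics

Let $\chi=(\Pi(\theta-\theta^0),(\omega_i)_{m_i>0})$. After the load-bus frequencies are eliminated, (1) reads $\dot\chi=X(\chi)+Y(u-d)$, with $X(0)=0$ and $Y$ constant. The matrix $X'(0)$ is Hurwitz, by LaSalle's principle applied to the energy of the linearization. Hence there are a matrix $P\succ0$ and a sublevel ellipsoid of $\chi^TP\chi$, with angles in $\Theta$, on which $PX'+X'^TP$ is uniformly negative definite.

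Choose $d_0$ so that this ellipsoid is invariant whenever $\sum|u_i-d_i|\le3d_0$. By the implicit function theorem, we may also require that $\theta^*$ exists and stays a fixed distance inside $\Theta$. For linearized flows, the ellipsoid can be arbitrarily large, so no restriction is needed.

As long as $\sum|u_i-d_i|\le3d_{\max}$, differentiating the equation for $\chi$ gives

$$|\dot\chi(t)|\le Ce^{-c(t-t')}+C\operatorname*{ess\,sup}_{[t',t]}|\dot u|\qquad(0\le t'\le t).\tag{17}$$

Difference quotients of the sine are bounded below when one point lies in $[-\pi/2,\pi/2]$ and the other stays a fixed distance inside. So, in both flow models and on the closure of $\Theta$,

$$\|\Pi(\theta-\theta^*)\|\le C\|\nabla U(\theta)-\nabla U(\theta^*)\|,\qquad D_U(\theta)\asymp\|\Pi(\theta-\theta^*)\|^2.\tag{18}$$

On admissible trajectories, $\omega$ and $\Pi(\theta-\theta^*)$ are bounded independently of the policy. For sinusoidal flows, this holds because angle differences, flows, and injections are bounded. For linearized flows, it follows from exponential stability.

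It remains to check (4) for the second metric. There $L=\mathrm{diag}(z)-zz^T$, so

$$\ell_0=\sum z_i(w_i-\bar w)\big(h(w_i)-h(\bar w)\big),\qquad \ell=2\sum z_i\int_{\bar w}^{w_i}\big(h(t)-h(\bar w)\big)dt.$$

The ratio of corresponding terms is homogeneous of degree zero in $(w_i,\bar w)$. It extends to a positive continuous function on $\mathbb R^2\setminus\{0\}$ that equals $1$ on the diagonal. This proves (4).

### B. Proof of Lemma 2

Here $C$ may depend on $\mathcal K$ and $\Lambda$, but not on $\eta$ or the policy. We take $\eta$ small, and then $\epsilon$ small depending on $\eta$. It suffices to prove (10) with $C\eta$ in place of $\eta$.

By (8), $|\sigma_i|\le C/\sqrt\epsilon$ on a fixed neighborhood of $\mathcal K$, and so $W(0)\le C/\sqrt\epsilon$. On the box $|w_i|\le w_{\max}$, the metric $\ell$ vanishes only where $\Pi w=0$. Compactness therefore gives, for every $\delta>0$,

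$$\|\Pi w\|\le\delta+C_\delta\,\ell(w).\tag{19}$$

Put $\kappa=\epsilon^{-1/4}$ and define the truncated Moreau envelope

$$\Phi(y)=\max\Big\{\langle\phi,y\rangle-\Psi(\phi)-\tfrac\kappa2|\phi|_L^2\ :\ \phi\in H,\ |\phi|_L\le\Lambda\sqrt\epsilon\Big\}.$$

Then $0\le\Phi(y)\le C\sqrt\epsilon\|\Pi y\|$. Since $\kappa|\phi|_L^2=O(\epsilon^{3/4})$, it is enough to show that

$$\Phi(y(0))\le(1+C\eta)\epsilon R+C\eta\sqrt\epsilon.\tag{20}$$

Let $\psi$ be the maximizer at $y(t)$, and let $\beta=|\psi|_L\le\Lambda\sqrt\epsilon$. Using $\psi$ as a competitor at a later time $t'$ gives

$$\Phi(y(t))-\Phi(y(t'))\le\epsilon\beta\int_t^{t'}|h(w)|_L\le C\epsilon^{3/2}(t'-t).\tag{21}$$

*Step 1: Windows.* On a window $[t,t+1]$, with integrals taken over the window, set

$$a^2=\|M\omega(t)\|^2+\|M\omega(t+1)\|^2+W(t)-W(t+1),$$

$$q^2=\int\ell,\qquad N=\int\|e\|,\qquad\tilde e=\int e,\qquad\Delta=\beta\int|h(w)|_L.$$

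By (21), $\Phi$ falls by at most $\epsilon\Delta$ over the window. Since $|h(w)|_L^2\le C\ell_0$, (7) shows that $\theta$ and $s$ vary by at most $Ca$ there. By the mean value theorem, $s_i$ takes the value $\tilde s_i=\sigma_i(V+\tilde e_i)$ somewhere in the window. Integrating (1) and using (18), we obtain

$$|z^T\tilde e|\le Ca,\qquad\|\Pi(\theta(t)-\theta^*)\|\le C(a+\|\tilde e\|),\qquad\|s(t)-\tilde s\|\le Ca.\tag{22}$$

By (19) and (22), there is $\tau=\tau(\eta)\in(0,\eta^2]$ such that $a+q\le\tau$ implies $\|\tilde e\|\le\eta^2$. Call such a window *quiet*.

*Step 2: Choice of a starting time.* By (7), $\int_{t_1}^\infty a(t)^2dt\le CW(t_1)$ for every $t_1$. Also $\int_0^\infty q(t)^2dt\le R$.

If a quiet window starts at some $t_1\le\epsilon^{-3/4}$, then

$$W(t_1)\le C+\sum z_iD_i(\tilde s_i)\le C+\sum z_i|\tilde e_i||\tilde s_i-s_i^*|\le C\eta^2/\sqrt\epsilon.$$

Otherwise $\tau^2\epsilon^{-3/4}/2\le CW(0)+R$. This forces $W(0)\le\eta^2R$ for small $\epsilon$, and we take $t_1=0$.

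In both cases, averaging over shifts gives a time $t_2\in[t_1,t_1+1]$ with

$$\sum_{k\ge0}a(t_2+k)^2\le C\eta^2(\epsilon^{-1/2}+R).\tag{23}$$

By (21), $\Phi$ falls by only $O(\epsilon^{3/4})$ before $t_2$.

*Step 3: Size of the maximizer.* Choose a scalar $s_0$ such that the vector with entries $e_i^\circ=w_i(\tilde s_i+s_0)-V$ lies in $H$. Such a scalar exists by the intermediate value theorem. All entries of $e^\circ-\tilde e$ have the same sign, so $\|e^\circ-\tilde e\|\le C|z^T\tilde e|\le Ca$. By (22), modulo $\mathbf 1$,

$$y(t)=\sigma(V+e^\circ)-s^*+\xi,\qquad\|\xi\|\le C(a+N),$$

where $\sigma$ acts entrywise. The optimality condition for $\psi$ gives a number $\kappa'\ge\kappa$ with

$$\langle\phi,\,y(t)+s^*-\sigma(V+\psi)\rangle=\kappa'\phi^TL\psi\qquad\text{for all }\phi\in H.$$

Take $\phi=\psi-e^\circ$. Monotonicity of the $\sigma_i$ yields $\kappa'(\psi-e^\circ)^TL\psi\le\langle\psi-e^\circ,\xi\rangle$. If $\beta>|e^\circ|_L$, this implies $\kappa\beta(\beta-|e^\circ|_L)\le C\beta\|\xi\|$. Since $\kappa\to\infty$, we have in every case

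$$\beta\le\int|e|_L+Ca+\eta N.\tag{24}$$

*Step 4: A pointwise inequality.* Put $h_1=h'(V)$, which is bounded above and away from zero on $\mathcal K$. We claim that, throughout the box,

$$\beta|h(w)|_L+h_1\beta(|e|_L-\beta)\le(1+\eta)\ell+\eta\beta\|e\|.\tag{25}$$

By (4) and the continuity of $h'$, there is $\tau_1=\tau_1(\eta)>0$ such that $\|e\|\le\tau_1$ implies

$$|h(w)|_L\le h_1|e|_L+\eta\|e\|,\qquad h_1|e|_L^2\le(1+\eta)\ell.\tag{26}$$

In that region, (25) follows from $2\beta|e|_L-\beta^2\le|e|_L^2$. Outside it, (19) gives $|h(w)|_L+h_1|e|_L\le\eta\tau_1+C_\eta\ell$, and (25) follows once $\beta C_\eta\le1$.

Integrating (25) and using (24) gives

$$\Delta\le(1+\eta)q^2+C\beta(a+\eta N).\tag{27}$$

*Step 5: Summation.* Every window is of at least one of three types.

1. *It is not quiet.* Then $\Delta\le C\sqrt\epsilon\le\tau^2/2\le a^2+q^2$.

2. *Some $e_j$ has no zero in it*, say $e_j>0$. At times when all entries of $e$ are positive, $\|e\|\le C\bar e$. At the other times, $\min e_i\le0\le\max e_i$, so $\|e\|\le C|e|_L$. This gives $\|e\|^2\le C\ell$, by (26) with $\eta=1$ near $e=0$ and by compactness elsewhere. Hence $\|e\|\le C\bar e+C'\sqrt\ell$ throughout the window. By (22) and (24), $N\le C(a+q)$ and $\beta\le C(a+q)$. Then (27) gives
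$$\Delta\le(1+C\eta)q^2+Ca^2/\eta.$$

3. *It is quiet, and every $e_j$ has a zero in it.* Then $\|s(t)-s^*\|\le Ca$. By (22), $\|\Pi y(t)\|\le C\eta^2$, so $\Phi(y(t))\le C\eta\sqrt\epsilon$.

Sum the decrements of $\Phi$ over the windows starting at $t_2,t_2+1,\dots$, stopping before the first one of type 3. If there is none, sum over all of them and use $\Phi(y(t))\to0$. Together with (23), this gives (20). ∎

### C. Proof of Lemma 3

By (8), the increasing functions $S_i^\epsilon=\sqrt\epsilon\sigma_i$ are locally bounded on $I$, uniformly in $\epsilon$. By Helly's theorem, along a subsequence they converge pointwise to functions $S_i$, and $dS_i^\epsilon\to dS_i$ vaguely on $I$.

We first show that the limits agree. Optimizing the direction of $\phi$ in (10) gives, on $\{V\in\mathcal K\}$,

$$c\|\Pi S^\epsilon(V)\|\le2\epsilon R+C\sqrt\epsilon+C\sum_i\big[S_i^\epsilon(V+C\sqrt\epsilon)-S_i^\epsilon(V-C\sqrt\epsilon)\big].$$

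The sum is bounded, and it tends to zero at common continuity points of the $S_i$. Also $\epsilon\,\mathbb ER\to0$. Since $f>0$ almost everywhere on $I$, all $S_i$ agree almost everywhere with one function $S$, and $dS_i=dS$.

Next define $k(t,a)=(a\,\mathrm{sign}\,t-|t|)_+$, so that $\int k(t,a)\,dt=a^2/2$. Then

$$\Psi(\phi)=\sum z_i\int k(v-V,\phi_i)\,d\sigma_i(v).$$

Fubini's theorem gives

$$\epsilon^{-1/2}\,\mathbb E\Psi(\sqrt\epsilon\varphi)=\sum z_i\int g_i^\epsilon\,dS_i^\epsilon,\qquad g_i^\epsilon(v)=\int\pi_i(t,v-\sqrt\epsilon t)\,dt,$$

where $\pi_i(t,v)=\mathbf 1_{\mathcal K}(v)f(v)\,\mathbb E[k(t,\varphi_i)\mid V=v]$.

Since $\mathcal K$ is regular, $\pi_i$ is bounded, compactly supported, and upper semicontinuous in $v$. Thus $v_\epsilon\to v$ implies

$$\limsup g_i^\epsilon(v_\epsilon)\le g_i(v):=\tfrac12\mathbf 1_{\mathcal K}(v)f(v)\,\mathbb E[\varphi_i^2\mid V=v].$$

The functions $g_i^\epsilon$ are supported in one compact subset of $I$. Hence, for any $\hat g\in C_c(I)$ with $\hat g\ge g_i$, we have $g_i^\epsilon\le\hat g+o(1)$ uniformly. Applying vague convergence and then letting $\hat g\downarrow g_i$ gives

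$$\limsup\epsilon^{-1/2}\,\mathbb E\Psi(\sqrt\epsilon\varphi)\le\tfrac12\int_{\mathcal K}\mathbb E[\|\varphi\|^2\mid V=v]\,f\,dS.$$

Now put $\phi=\sqrt\epsilon\varphi$ in (10), divide by $\sqrt\epsilon$, and take expectations, using $R\ge0$ when $V\notin\mathcal K$. The term containing $\sigma(V)$ vanishes by hypothesis. Insert the result in (8), apply Fatou's lemma to $\int_0^V\bar S^\epsilon$, and let $\eta\to0$. This yields (11). ∎

### D. Proof of Lemma 4

Here constants may depend on $S$ and $\hat\mu$. For small $\epsilon$, we have $\sigma_i'\asymp\epsilon^{-1/2}$, so Assumption 1 holds. Put $T=\epsilon^{-3/4}$.

*The interval $[0,T]$.* Work on the maximal initial subinterval on which all $|w_i|\le\min(w_{\max},2d_{\max})$. There $\chi$ and $\omega$ are bounded and (17) applies. By (9),

$$s=-(\theta-\theta^0)+O(\epsilon^{1/4}).$$

Thus $\Pi s=O(1)$. The form of $\sigma_i$ then gives $\Pi w=O(\sqrt\epsilon)$, and so $\dot y=O(\epsilon^{3/2})$.

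Summing the rows of (1) gives $\omega=\mathbf 1\bar e/\sum\alpha_i+O(|\dot\chi|)$. Since $\dot w_i=(\dot y_i-\omega_i)/\sigma_i'(w_i)$ almost everywhere,

$$|\dot u|\le C\sqrt\epsilon\big(|\bar e|+|\dot\chi|+\epsilon^{3/2}\big),\qquad\dot{\bar e}=-\sqrt\epsilon\,k(t)\bar e+O\big(\sqrt\epsilon|\dot\chi|+\epsilon^2\big),\tag{28}$$

where $k(t)\ge c$. In particular $\dot u=O(\sqrt\epsilon)$, so $|\dot\chi|\le Ce^{-ct}+C\sqrt\epsilon$. Variation of constants gives

$$\bar e(t)=-V\exp\Big(-\sqrt\epsilon\int_0^tk\Big)+O(\sqrt\epsilon).$$

Therefore $|w_i|\le|V|+O(\sqrt\epsilon)$, and the subinterval is all of $[0,T]$.

On $[T/4,T]$, both $\bar e$ and $\dot\chi$ are $O(\sqrt\epsilon)$, so $\dot u=O(\epsilon)$. By (17), $\dot\chi=O(\epsilon)$ on $[T/2,T]$, and then (28) gives $\bar e(T)=O(\epsilon)$. By (1) and (18), the vectors $e$, $\omega$, and $\Pi(\theta-\theta^*)$ are all $O(\sqrt\epsilon)$ at time $T$. Hence $W(T)\le C\sqrt\epsilon$.

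*Admissibility.* For $t\ge T$, we have $W\le C\sqrt\epsilon$. By (18), this keeps $\theta$ in $\Theta$. Since $D_i\ge c\,\epsilon^{-1/2}e_i^2$, it also keeps $e=O(\sqrt\epsilon)$, so the injection limit holds. On a trajectory with $\dot W\equiv0$, we have $\omega=0$ and $\Pi w=0$, and (1) then forces $w=V\mathbf 1$ and $\Pi(\theta-\theta^*)=0$. LaSalle's principle gives convergence.

*Cost.* Almost surely, $V$ is neither zero nor a breakpoint. At time $T$, for small $\epsilon$,

$$s-s^*=\epsilon^{-1/2}S'(V)e+O(\sqrt\epsilon),\qquad\Pi(s-s^*)=\Pi y(0)+o(1)=\hat\mu(V)-x+o(1).$$

Together with $\bar e(T)=O(\epsilon)$, these relations yield

$$W(T)=\sqrt\epsilon\left(\frac{\|x-\hat\mu(V)\|^2}{2S'(V)}+o(1)\right).$$

By (4) and (7),

$$R\le C\epsilon T+(1+o(1))\frac{W(T)}\epsilon,\qquad F\le W(0)=\epsilon^{-1/2}\int_0^VS+O(1).$$

Both $\sqrt\epsilon F$ and $\sqrt\epsilon R$ are bounded uniformly in $d$. Taking expectations and applying the reverse Fatou lemma gives (12). ∎

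## References

[1] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," arXiv:2205.00411, 2022.

[2] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. American Control Conference*, 2015, pp. 2359–2364.

[3] E. Tegling, M. Andreasson, J. W. Simpson-Porco, and H. Sandberg, "Improving performance of droop-controlled microgrids through distributed PI-control," arXiv:1601.08017, 2016.

[4] M. Andreasson, E. Tegling, H. Sandberg, and K. H. Johansson, "Coherence in synchronizing power networks with distributed integral control," arXiv:1703.10425, 2017.

[5] B. K. Poolla, J. W. Simpson-Porco, N. Monshizadeh, and F. Dörfler, "Quadratic performance analysis of secondary frequency controllers," arXiv:1909.02792, 2019.

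[6] W. Cui, Y. Jiang, and B. Zhang, "Reinforcement learning for optimal primary frequency control: A Lyapunov approach," arXiv:2009.05654, 2020.

[7] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control for networked systems: Stability and steady-state optimality guarantees," arXiv:2206.00261, 2022.

[8] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

[9] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122, 2026.

[10] J. Zhang and E. Modiano, "Joint frequency regulation and economic dispatch using limited communication," arXiv:1805.10516, 2018.

[11] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461, 2020.

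[12] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, pp. 44–48, 1951.

[13] Yu. V. Prokhorov, "A local theorem for densities," *Doklady Akad. Nauk SSSR*, vol. 83, pp. 797–800, 1952.
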